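\documentclass[10pt,aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\em Proof. }}
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{The marriage problem with farsighted agents: a golden ratio in the mean field bar of appointments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mean field bar of appointments of Lage-Castellanos and Mulet when every agent minimizes his or her own energy, discounted at rate $r$, and knows that the spouse does the same. We consider stationary equilibria that are symmetric between the sexes, have a density, and are {\em trusting}: two spouses who both fear being abandoned adopt the best of their self-consistent behaviors. We prove that such equilibria exist for every $r>0$, and that trust is automatic for $r\ge4$. In each of them, a marriage with small own energy $x$ and small spouse's energy $y$ is ranked, to leading order, by $x+\mathrm{const}\cdot y^{\varphi}$, where $\varphi$ is the golden ratio. The duration of a marriage has a power law tail with exponent $\sqrt5-1$, whatever the value of $r$. Finally, for $r\le1$ the mean energy of these equilibria lies between two constant multiples of $\sqrt r$.
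\end{abstract}

\maketitle

\section{Introduction}

In the marriage problem \cite{GS,Knuth}, $N$ men and $N$ women rank each other, and an agent married to the person of rank $X$ has energy $x=X/N$. With random lists, the mean energy is of order $N^{-1/2}$ both in the best stable matching and in the optimum chosen by an agency \cite{Pittel,Omero}. The physics of the problem is reviewed in \cite{Review}.

Lage-Castellanos and Mulet \cite{LM} asked what a society achieves through chance encounters alone. In their {\em bar of appointments} a married man meets a married woman. If both gain, they marry, and the two abandoned spouses marry each other. The mean field equation of \cite{LM} has a stationary state with a reported mean energy of $0.167$, which does not vanish with $N$. The same paper proposes a smarter strategy, in which one also looks at the energy $y$ of the candidate, since a dissatisfied spouse leaves sooner. In simulations it lowers the energy by $6\%$.

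That strategy assumes that the spouse leaves at a rate proportional to $y$. This is how a myopic spouse behaves, so the assumption loses its basis once everybody adopts the strategy. What happens if each agent anticipates correctly the behavior of an equally smart spouse? How much weight does the spouse's opinion then receive? And is a gain of a few percent all that foresight can bring?

Related questions have been studied in search theory. In the models of Cornelius \cite{Cornelius}, Burdett, Imai and Wright \cite{BIW}, and Bartolucci and Monz\'on \cite{BM}, both partners may go on searching, so the value of a match depends on the risk of being left. Those works are mainly concerned with sorting and with the multiplicity of equilibria. In particular, it is known from \cite{BIW} that the fear of being left can be self-fulfilling, and this motivates our condition of trust. For markets in which only singles search, Lauermann and N\"oldeke \cite{LN} showed that vanishing frictions need not bring efficiency. The closest quantitative result is that of Eriksson, Sj\"ostrand and Strimling \cite{ESS}: in a two-sided secretary problem with $N$ dates, the equilibrium rank grows as $\sqrt N$. Their marriages are irrevocable, whereas in the bar nobody can promise to stay. We know of no earlier solution of the farsighted bar, nor of an earlier appearance of the golden exponent in a search model.

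We work in the mean field description, with a discount rate $r$. Our results concern stationary equilibria that are symmetric, have a density, and are trusting. We prove that they exist, and that all of them obey two laws. First, the divorce rate of a very good couple is proportional to $x^\varphi+y^\varphi$, with $\varphi=(1+\sqrt5)/2$. Second, the mean energy is of order $\sqrt r$ as $r\to0$. Patient agents therefore remove almost all of the energy of the bar, although they remain selfish and have no contracts.

Section \ref{model} defines the equilibria. The golden ratio is derived in section \ref{golden} and the square root law in section \ref{patience}. After the conclusions, the appendices give the basic estimates and the proof of existence.

\section{The bar with farsighted agents}
\label{model}

The state of an agent is $p=(x,y)\in[0,1]^2$, where $x$ is the agent's energy and $y$ that of the spouse. For a function $u$ on the square we write $u^*(x,y)=u(y,x)$. Integrals are over the square unless otherwise indicated, $|\cdot|$ denotes the area of a set, and pointwise statements hold almost everywhere.

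As in \cite{LM}, each agent meets a random agent of the other sex at rate one, and the couple that they could form has a fresh uniform state. If both accept, they marry. The abandoned spouses then form a couple with another fresh uniform state.

Both sexes use the same strategy: an agent in state $p$ accepts an offer $q$ with probability $\chi(p,q)$. Let $\rho=\rho^*$ be the probability density of the states, and put
\begin{equation}
f(q)=\int\chi(p,q)\rho(p)\,dp,\qquad \ell(p)=\int\chi(p,q)f^*(q)\,dq,\qquad J=\int ff^* .
\label{rates}
\end{equation}
Thus $f(q)$ is the probability that a random agent accepts $q$. An agent leaves at rate $\ell$ and is abandoned at rate $\ell^*$. The density is stationary if
\begin{equation}
(\ell+\ell^*)\,\rho=ff^*+J .
\label{stat}
\end{equation}
For myopic agents, who accept any offer with a smaller $x$, one has $\ell=\langle x\rangle x$ and $J=\langle x\rangle^2$, where $\langle x\rangle=\int x\rho$. Then (\ref{stat}) is the stationary master equation of \cite{LM}.

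A farsighted agent minimizes the expectation of $\int_0^\infty e^{-rt}x_t\,dt$. Let $V(p)\in[0,1/r]$ be this cost, and let $W=V^*$ be the cost of the spouse. The expected cost of somebody who is being abandoned is $M=\int V$. The Bellman equation and the condition of optimality are
\begin{gather}
rV(p)=x+\ell^*(p)\,(M-V(p))-\int (V(p)-V(q))_+\,f^*(q)\,dq ,
\label{bellman}\\
\chi(p,q)=1\ \text{ if }V(q)<V(p),\qquad \chi(p,q)=0\ \text{ if }V(q)>V(p).
\label{optimal}
\end{gather}
An {\em equilibrium} is a measurable triple $(\chi,\rho,V)$ satisfying (\ref{rates})--(\ref{optimal}). Ties may be broken in any way. Asking for a density excludes the frozen society in which everybody already has $x=y=0$.

It is convenient to introduce
\[
F(v)=\int_{V\ge v}\rho,\qquad A(v)=\int_{V<v}f^*,\qquad S(v)=rv+\int_0^vA(u)\,du,\qquad g=S(M).
\]
By (\ref{optimal}), $F(V+)\le f\le F(V)$ and $A(V)\le\ell\le A(V+)$. The function $S$ is convex and strictly increasing. The Bellman equations of the two spouses become
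\begin{equation}
x=S(V)+\ell^*(V-M),\qquad y=S(W)+\ell\,(W-M).
\label{pair}
\end{equation}
Hence $V-M$ has the sign of $x-g$. An agent fears being abandoned exactly when $x<g$.

When $x,y<g$, each spouse is more willing to leave if the other is, and the couple may have several self-consistent behaviors. Consider the system
\begin{equation}
x=S(v)-A(w)(M-v),\qquad y=S(w)-A(v)(M-w),\qquad (v,w)\in[0,M]^2 .
\label{system}
\end{equation}
Each equation gives one unknown as a nondecreasing function of the other. By Tarski's fixed point theorem there is a least solution. It lies below every $(v,w)$ at which the right hand sides are at least $x$ and $y$, respectively. Both spouses prefer it to any other solution, and neither gains by deviating from it. We call an equilibrium {\em trusting} if $(V,W)$ is this least solution whenever $x,y<g$.

\begin{theorem}
\label{exist}
For every $r>0$ there is a trusting equilibrium. For $r\ge4$ every equilibrium is trusting.
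\end{theorem}

The proof is in appendices B and C. It passes through {\em $\varepsilon$-equilibria}, $0\le\varepsilon\le1$. These are defined as above, except that
\begin{equation}
(\ell+\ell^*+\varepsilon)\,\rho=ff^*+J,\qquad J=\varepsilon+\int ff^* .
\label{eps}
\end{equation}
All four lemmas of this paper hold for every trusting $\varepsilon$-equilibrium. In them, $c$ and $C$ denote positive constants that depend only on $R=\max(r,1)$. The first two are proved in appendix A.

\begin{lemma}
\label{basic}
Let $L=rM^2$, and let $h(v)=S(v)/(M-v)$ for $v<M$.
\begin{enumerate}
\item[(a)] $x\le(r+2)V$, $0<g<1$, $V\le20M$, and $|\{V\le v\}|\le v/M$ for all $v\ge0$.
\item[(b)] If $x<S(v)-A(w)(M-v)_+$ and $y<S(w)-A(v)(M-w)_+$, then $V<v$ and $W<w$.
\item[(c)] $|\{V=v\}|=0$ for $v<M$. So $A$ and $F$ are continuous on $[0,M)$, and $\ell=A(V)$, $f=F(V)$ where $V<M$.
\item[(d)] $A(v)\le h(v)$ and $r+2h(v)\le L/(M-v)^2$ for $v<M$.
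\item[(e)] $L\ge1/(80(r+2))$.
\item[(f)] $J\le2\,(\varepsilon+2\int f)\,F(M/2)\le6F(M/2)$.
\end{enumerate}
\end{lemma}

A change of variable removes most of the dependence on $r$. We call $s=MS(v)$ the {\em level} of the cost $v$. Levels range over $[0,s_{\max}]$, where $s_{\max}$ is the level of $\mathrm{ess\,sup}\,V$. We write $\sigma$ and $\sigma^*$ for the levels of $V$ and $W$, and we set
\begin{gather*}
\alpha(s)=M^2A(v),\qquad G(s)=F(v),\qquad n(s)=\int_0^sG(u)\,du,\\
b(t)=\max\{s\le s_{\max}:\alpha(s)\le t\},\qquad m(t)=n(b(t)).
\end{gather*}
The maximum exists because $\alpha$ is left continuous. Let $s_0=1/(160(R+2))$. By Lemma \ref{basic}(e), $s_0\le L/2\le MS(M/2)$, so levels up to $s_0$ correspond to costs up to $M/2$. In particular $\alpha(b(t))=t$ whenever $b(t)\le s_0$.

\begin{lemma}
\label{levels}
The following estimates hold.
\begin{enumerate}
\item[(a)] $n\le\alpha+\sqrt\alpha$. In particular $\alpha(s)>0$ for $s>0$.
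\item[(b)] $\frac s3\,m(s/2)\le\alpha(s)\le2s\,m(2s)\le4s^{3/2}$ for $s\le s_0$, and $b(t)\ge ct^{2/3}$ for $t\le1$.
\item[(c)] $m(t')/t'\le\max\{6m(t)/t,\ 3/s_0\}$ for $0<t\le t'\le s_0/2$.
\end{enumerate}
\end{lemma}

\section{The best couples and the golden ratio}
\label{golden}

The exponent can be guessed as follows. Suppose that a spouse with small energy $y$ leaves at a rate of order $y^\gamma$. The best reply is to rank offers by $x+\mathrm{const}\cdot y^\gamma$. The offers of rank better than $s$ then fill an area of order $s^{1+1/\gamma}$, and this is the rate at which the agent leaves. So a best reply turns $\gamma$ into $1+1/\gamma$. From the myopic value, successive replies give $1,2,\frac32,\frac53,\dots$, which converge to $\varphi$. The next theorem confirms the guess without assuming a power law.

\begin{theorem}
\label{gold}
Fix $r>0$ and a trusting equilibrium, and let $k=\varphi^{-1/\varphi}M^{\varphi-2}$. As $(x,y)\to0$ outside a null set,
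\begin{equation}
rV\sim x+kM\,y^\varphi,\qquad \ell+\ell^*\sim k\,(x^\varphi+y^\varphi),\qquad \rho\sim\frac{1+J}{k\,(x^\varphi+y^\varphi)} .
\label{local}
\end{equation}
The duration $\tau$ of a newly formed marriage satisfies
\begin{equation}
\Pr(\tau>t)\sim\frac{1+J}{2J}\,\Gamma(\varphi)^2\,(kt)^{-(\sqrt5-1)},\qquad t\to\infty .
\label{duration}
\end{equation}
\end{theorem}

\pf We first derive an asymptotic equation for $\alpha$. By Lemma \ref{levels}(a), $b(t)\to0$ as $t\to0$. Put
\[
\Psi(s)=\int_0^{s_{\max}}(s-\alpha(u))_+\,du=\int_0^sb(t)\,dt .
\]
Fix $\eta>0$, let $s$ be small, and consider a state with $\sigma<s$. Since $x\ge0$, equation (\ref{pair}) gives $\alpha(\sigma^*)\le M^2\ell^*\le2s$. Thus $\sigma^*\le b(2s)$ is small too, $W<M$, and (\ref{pair}) reads
\begin{equation}
Mx=\sigma-\alpha(\sigma^*)(1-V/M),\qquad My=\sigma^*-\alpha(\sigma)(1-W/M).
\label{scaled}
\end{equation}
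It follows that $My\le\sigma^*$ and $Mx<s-(1-\eta)\alpha(My)$. As $f^*\le1$, we get $\alpha(s)\le\Psi(s/(1-\eta))$.

Conversely, suppose that $Mx<s-\alpha(My+\alpha(s))$. We apply Lemma \ref{basic}(b) to the level $s$ and to a level slightly above $My+\alpha(s)$, and find $\sigma<s$. These states have area at least $(\Psi(s)-s\alpha(s))/M^2$, and on them $f^*\ge G(b(2s))\ge1-\eta$. Hence $(1+s)\alpha(s)\ge(1-\eta)\Psi(s)$. Altogether,
\begin{equation}
(1-o(1))\,\Psi(s)\le\alpha(s)\le\Psi((1+o(1))s),\qquad s\to0 .
\label{golomb}
\end{equation}
This is an approximate form of the equation $\alpha'=\alpha^{-1}$ (the inverse function). Equations of this kind are known to produce the golden ratio, as in the asymptotics of Golomb's self-describing sequence \cite{Golomb}.

Next we show that $e(s)=\log(\alpha(s)/s^\varphi)$ is bounded near $0$. Since $G(0+)=1$, we have $m(t)\sim b(t)$. By Lemma \ref{levels}(b) there is $s_2>0$ such that, for $s\le s_2$,
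\[
\tfrac s4\,b(s/2)\le\alpha(s)\le2s\,b(2s),\qquad s<b(s/2)\le b(2s)\le s_0 .
\]
The identity $\alpha(b(t))=t$ means that $\log b(t)=(\log t-e(b(t)))/\varphi$. Because $1+1/\varphi=\varphi$, the terms in $\log s$ cancel, and
\[
-C-e(b(s/2))/\varphi\ \le\ e(s)\ \le\ C-e(b(2s))/\varphi .
\]
Let $\bar e(u)$ be the maximum of $|e|$ on $[u,s_0]$, which is finite. Then $\bar e(u)\le\max\{\bar e(s_2),\,C+\bar e(u)/\varphi\}$. Since $\varphi>1$, this bounds $\bar e(u)$ independently of $u$.

The lower and upper limits $\kappa_-\le\kappa_+$ of $\alpha(s)/s^\varphi$ at $0$ are therefore positive and finite. Inverting these bounds and using (\ref{golomb}) gives
\[
\kappa_+\le\kappa_-^{-1/\varphi}/\varphi,\qquad \kappa_-\ge\kappa_+^{-1/\varphi}/\varphi .
\]
So $\kappa_+/\kappa_-\le(\kappa_+/\kappa_-)^{1/\varphi}$, which forces $\kappa_+=\kappa_-=\varphi^{-1/\varphi}$. In the original variables,
\[
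A(v)\sim k\,S(v)^\varphi,\qquad S(v)\sim rv,\qquad v\to0 .
\]

Now let $\mu=\max(x,y)\to0$. Lemma \ref{basic}(b), with both levels equal to $2M\mu$, gives $\sigma,\sigma^*<2M\mu$. By (\ref{scaled}), $S(V)=x+O(\mu^\varphi)$ and $S(W)=y+O(\mu^\varphi)$. This proves the second relation in (\ref{local}). The third follows from (\ref{stat}), since $f,f^*\to1$. For the first we use $S(V)=x+(kM+o(1))S(W)^\varphi$. If $y\ge x$, then $S(W)\sim y$. If $y<x$, then $S(W)^\varphi$ and $y^\varphi$ are both $o(x)$.

Finally, new marriages have density $(ff^*+J)/(2J)$ and dissolve at rate $\ell+\ell^*$, so
\[
\Pr(\tau>t)=\frac1{2J}\int(ff^*+J)\,e^{-(\ell+\ell^*)t} .
\]
By Lemma \ref{basic}(a), $\ell+\ell^*\ge A(\mu/(r+2))>0$. The complement of any neighborhood of the origin thus contributes an exponentially small term. Near the origin we use (\ref{local}) and $\int_0^\infty e^{-ktx^\varphi}dx=\Gamma(\varphi)(kt)^{-1/\varphi}$. Since $2/\varphi=\sqrt5-1$, this gives (\ref{duration}). \epf

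For myopic agents $\ell+\ell^*=\langle x\rangle(x+y)$, and the same computation gives a tail $t^{-2}$. The exponent therefore jumps from $2$ to $1.236\ldots$ as soon as the agents have any foresight, however large $r$ is. The distribution of energies changes as well. Integrating (\ref{local}) over $y$ shows that the density of $x$ diverges as $x^{-1/\varphi}$, whereas the myopic divergence is logarithmic.

\section{Patience versus global optimization}
\label{patience}

We now turn from the best couples to the whole society.

\begin{theorem}
\label{root}
There is an absolute constant $c>0$ such that, for $0<r\le1$, every trusting equilibrium satisfies
\[
c\sqrt r\ \le\ \langle x\rangle\ \le\ 340\sqrt r .
\]
\end{theorem}

Integrate (\ref{bellman}) against $\rho$. By (\ref{rates}) and (\ref{optimal}), its last term contributes $\int Vff^*-\int\ell V\rho$, and $\int\ell^*\rho=J$. By (\ref{stat}) all the terms containing rates then cancel, and
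\begin{equation}
\langle x\rangle=r\int V\rho=r\int_0^{20M}F(v)\,dv .
\label{mean}
\end{equation}
Both bounds will come from the product $Z=G\sqrt\alpha$.

\medskip
\noindent{\em Proof of the upper bound. } We work with $0<v\le M/2$. There $F>0$ by Lemma \ref{basic}(f), since $J\ge\int_0^{M/2}F\,dA>0$. Put
\[
D(v)=S(v)-A(v)(M-v)=(M-v)(h(v)-A(v)),
\]
so that $0\le D<1$. By Lemma \ref{basic}(b), the states with $x,y<D(v)$ have $V,W<v$. Therefore
\begin{equation}
A\ge FD^2,\qquad\text{that is,}\qquad \alpha\ge G\,(MD)^2 .
\label{square}
\end{equation}
Hence $M^2(h-A)\le2MD\le2\sqrt{\alpha/G}$.

Where $V\le M/2$ we have $\ell^*\le h(V)$, so $\rho\ge F(V)f^*/(A(V)+h(V))$. The images of $\rho\,dp$ and $f^*dp$ under $V$ are $-dF$ and $dA$. Thus, as measures,
\[
-d\log G\ \ge\ \frac{dA}{A+h}\ \ge\ \frac{d\alpha}{2\alpha\,(1+(\alpha G)^{-1/2})}\ \ge\ \bigl(1-(\alpha G)^{-1/2}\bigr)\frac{d\alpha}{2\alpha}.
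\]
This says that $d\log Z\le\frac12Z^{-1/2}\alpha^{-5/4}d\alpha$, so $\sqrt Z+\alpha^{-1/4}$ is nonincreasing. As long as $\alpha\le1$ we have $Z\le1$. Comparing later points with a point where $\alpha=1$, we get $Z\le4$ throughout.

If $\alpha(s)\ge s/2$, it follows that $G(s)\le6/\sqrt s$. Otherwise $MD\ge s-\alpha\ge s/2$, and (\ref{square}) gives $G\le2/s$, whence $G\le\sqrt G\le6/\sqrt s$ again. Since $s\ge rMv$ and $F$ is nonincreasing, (\ref{mean}) yields
\[
\langle x\rangle\le40\,r\int_0^{M/2}\frac{6\,dv}{\sqrt{rMv}}\le340\sqrt r .
\]
\epf

The lower bound needs two lemmas. The first limits the decay of $Z$. It rests on the fact that a divorce is at least as likely to be initiated by the spouse with the higher cost.

\begin{lemma}
\label{speed}
For $0<s\le s'<Mg$,
\[
G(s)\sqrt{\alpha(s)}\le10\,\max\{G(s'),\sqrt J\}\,\sqrt{\alpha(s')} .
\]
\end{lemma}

\pf Let $v_1\le v_2$ be the corresponding costs, and let $\gamma=\max\{F(v_2),\sqrt J\}$. We may assume $\gamma<1$. Choose $w\le v_2$ with $F(w)=\gamma$. For $v\le v_2$ put $P(v)=\int_{V<v}ff^*=\int_0^vF\,dA$. Integration by parts gives
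\[
P(v)-A(v)F(v)=\int_{V<v}\ell\rho .
\]
The states with $W\ge w$ contribute at most $\gamma A(v)$. On the others $J\le\gamma^2\le\gamma f^*$, so (\ref{eps}) gives
\[
\ell\rho\le\theta ff^*+\gamma f^*,\qquad\theta=\ell/(\ell+\ell^*) .
\]
On the symmetric set $\{V<v,\,W<v\}$ we have $\theta+\theta^*=1$, and on $\{V<v\le W\}$ we have $\theta\le\frac12$. Hence $\int_{V<v}\theta ff^*\le P/2$, and therefore
\[
P\le2A\,(F+2\gamma).
\]
It follows that $d(P/\sqrt A)=(F-P/(2A))\,dA/\sqrt A\ge-4\gamma\,d\sqrt A$. Since $P\ge AF$,
\[
F(v_1)\sqrt{A(v_1)}\le\frac{P(v_2)}{\sqrt{A(v_2)}}+4\gamma\sqrt{A(v_2)}\le10\gamma\sqrt{A(v_2)} .
\]
\epf

The second lemma says that the population cannot condense at very low levels.

\begin{lemma}
\label{nocond}
There is $s_1\in(0,s_0]$, depending only on $R$, such that $G(s_1)\ge\frac14$. Moreover $\alpha(s)\ge cs^{5/3}$ for $s\le s_0$.
\end{lemma}

\pf Suppose that the first claim fails. Then there is a sequence of trusting $\varepsilon$-equilibria, with $r$ and $\varepsilon$ varying and $R$ fixed, along which $G(\hat s)=\frac14$ at a level $\hat s\to0$. Put $K=m(\hat s)/\hat s$.

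We claim that $K\to\infty$. Otherwise, pass to a subsequence on which $K$ is bounded, and let the constants of this paragraph depend on the bound. By Lemma \ref{levels}(b,c), $\alpha(s)\le Cs^2$ on $[\hat s,s_0/4]$. By Lemma \ref{levels}(a) and $n(\hat s)\ge\hat s/4$, we have $\alpha(\hat s)\ge\hat s^2/64$. Lemma \ref{speed} then gives
\[
G(s)+\sqrt J\ge c\,\hat s/s\qquad\text{on }[\hat s,s_0/4].
\]
By Lemma \ref{levels}(b) we can choose $\Lambda\to\infty$ with $\Lambda\hat s\le\min\{b(\hat s),s_0/4\}$. Then $K\ge\int_0^\Lambda G(u\hat s)\,du$. Since $G\ge J/6$ on this range, $J\Lambda\le6K$. Restricting the integral to $[1,\sqrt\Lambda]$, we find
\[
K\ge c\log\sqrt\Lambda-\sqrt{J\Lambda}\ge c\log\sqrt\Lambda-\sqrt{6K},
\]
which is impossible for bounded $K$.

So eventually $K>3/s_0$, and Lemma \ref{levels}(c) gives $m(t)\ge Kt/6$ for $t\le\hat s$. Also $m(t)\ge\frac14\min\{\hat s,ct^{2/3}\}$.

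The couples with both levels below $\hat s$ have mass at least $1-2G(\hat s)=\frac12$. On them $\rho\le3M^2/\alpha(\max(\sigma,\sigma^*))$. For $s\le\hat s$, the set $\{\max(\sigma,\sigma^*)<s\}$ has area at most $s^2/M^2$, by (\ref{pair}). As $1/\alpha$ is nonincreasing,
\[
\frac12\le6\int_0^{\hat s}\frac{s\,ds}{\alpha(s)}\le18\int_0^{\hat s}\frac{ds}{m(s/2)}
\le18\Bigl(4\delta+C\hat s^{1/3}+\frac{12}{K}\log\frac1\delta\Bigr),
\]
where the last integral was split at $\delta\hat s$. For $\delta=1/200$ the right hand side tends to $0.36$, a contradiction.

For the second claim, note that now $m(t)\ge\frac14\min\{s_1,b(t)\}\ge ct^{2/3}$ for $t\le1$, and apply Lemma \ref{levels}(b). \epf

\noindent{\em Proof of the lower bound in Theorem \ref{root}. } Here $\varepsilon=0$ and $R=1$, so $s_1$ is an absolute constant. Let $\bar F=M^{-1}\int V\rho$, which equals $\langle x\rangle/(rM)$ by (\ref{mean}). Markov's inequality gives $F(M/2)\le2\bar F$. By Lemma \ref{basic}(a),
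\[
\int f\le\int\rho(q)\,|\{V\le V(q)\}|\,dq\le\bar F .
\]
Hence $J\le8\bar F^2$ by Lemma \ref{basic}(f). Also $M^2A(M/2)\le2L$ by Lemma \ref{basic}(d), and $\alpha(s_1)\ge s_1^2/64$ by Lemma \ref{levels}(a). Lemma \ref{speed}, applied to $s_1$ and the level of $M/2$, gives
\[
\frac{s_1}{32}\le30\,\bar F\sqrt{2L}=30\sqrt2\ \frac{\langle x\rangle}{\sqrt r} .
\]
\epf

To put this in perspective, an agent meets about $1/r$ candidates within the discount horizon, and the least value of $x+y$ among them is of order $\sqrt r$. If one formally sets $r=1/N$, so that the horizon is the time needed to meet everybody, Theorem \ref{root} gives a mean rank of order $\sqrt N$. This is the order achieved by the agency. The substitution is only a comparison, since the mean field description takes $N\to\infty$ first.

\section{Conclusions}

We replaced the smart strategy of \cite{LM} by its self-consistent version. In the mean field bar, symmetric trusting equilibria with a stationary density exist for every discount rate. In all of them the energy of the spouse enters the ranking of good marriages with the power $\varphi$, and durations have tail exponent $\sqrt5-1$. Their mean energy is of order $\sqrt r$ for $r\le1$. In these equilibria the fear of being abandoned produces the same square root that irrevocable marriage produces in \cite{ESS}.

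We have not proved that the equilibrium is unique or that the dynamics converges to it. Nor have we treated finite $N$ with fixed lists, equilibria that distinguish the sexes, or equilibria without trust for $r<4$. It would be interesting to know whether mistrust can keep the energy of a patient society away from zero.

\section*{Appendix A}

\noindent{\em Proof of Lemma \ref{basic}.}

(a) All rates are at most one, so (\ref{pair}) gives $x\le(r+2)V$. Hence $M\ge1/(2(r+2))$ and $g>0$. If $g\ge1$, then $V<M$ almost everywhere, which contradicts $M=\int V$. If $V\le v<M$, then $x\le S(v)\le gv/M$ by convexity. This gives the bound on $|\{V\le v\}|$, which is trivial for $v\ge M$.

By Markov's inequality, the set $\{V<4M,\,W<4M\}$ has area at least $\frac12$. On it $x\le8M(r+A(4M))$, so $r+A(4M)\ge1/(16M)$. Where $V>4M$ we obtain $1\ge x\ge S(V)\ge(V-4M)/(16M)$.

(b) Suppose first that $w>M$. Then $W\ge w$ would imply $y\ge S(w)$. So $W<w$, and $\ell^*\le A(w)$. Now $V\ge v$ would imply $x\ge S(v)-A(w)(M-v)_+$, so $V<v$. The case $v>M$ is symmetric.

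If $v,w\le M$, then $x,y<g$, and trust gives $V\le v$ and $W\le w$. Equality $V=v$ would give $x=S(v)-A(W)(M-v)\ge S(v)-A(w)(M-v)$, which is excluded. The same applies to $W$.

(c) Let $B=\{V=v\}$ and $\Delta=\int_Bf^*=A(v+)-A(v)$. On $B$ we have $x<g$. For fixed $y<g$, the least solution $(V,W)$ is nondecreasing in $x$, and $x=S(V)-A(W)(M-V)$. So $V=v$ for at most one $x$, and $B\cap\{y<g\}$ is null.

On $B\cap\{y>g\}$, the value of $x$ determines $\ell^*=(S(v)-x)/(M-v)$. This determines $W=w(x)>M$, except for the countably many $x$ for which $A$ equals $\ell^*$ on an interval. Then $y=S(w)+\ell\,(w-M)$ lies in an interval of length $\Delta\,(w-M)$. It therefore suffices to show that $\Delta=0$.

If the slice at $x$ is nonempty, then $S(w)\le1$. The rectangle $[0,g)\times[0,S(w))$ lies in $\{V<M,\,W<w\}$, so $A(M)\ge F(w)\,g\,S(w)$. Also $(w-M)A(M)\le S(w)-g$. Together these give
\[
g\,F(w)(w-M)\le1-g/S(w)\le1-g .
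\]
On the slice $f^*\le F(w)$. Integrating over $x<g$ gives $\Delta\le(1-g)\Delta$, so $\Delta=0$.

(d) By (\ref{pair}), $\ell^*\le h(V)$ where $V<M$, and $\ell\le h(W)$ where $W<M$. Take a state with $V<M$. If $W>V$, then $A(V)\le\ell^*\le h(V)$. If $W\le V$, then $A(V)\le\ell\le h(W)\le h(V)$. By continuity, $A\le h$ on the part of the essential range of $V$ below $M$. Off that range $A$ is locally constant and $h$ increases, so $A\le h$ on $[0,M)$.

Consequently $\frac{d}{dv}[(M-v)S]=(M-v)(r+A)-S\le r(M-v)$. Integrating, $(M-v)^2h\le\frac12(L-r(M-v)^2)$, which is the second claim. It also implies $S(v)\le L/(2(M-v))$.

(e) Put $u=(M-\min(V,W))_+$, $z=(\max(V,W)-M)_+$ and $\mu=\max(x,y)$. Suppose that $u>0$ and, say, $W\le V$. Then $\ell,\ell^*\le h(W)$, and $S'\le r+\ell$ between $W$ and $V$. By (d),
\[
y\le S(W)\le\frac L{2u},\qquad x\le S(W)+(r+\ell+\ell^*)(u+z)\le\frac{3L}{2u}+\frac{Lz}{u^2}.
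\]
Thus $\mu u^2\le\frac32Lu+Lz$, and
\[
u\le\frac{3L}{2\mu}+\sqrt{\frac{Lz}{\mu}}\le\frac{5L}{2\mu}+\frac z4 .
\]
Let $I=\int(M-V)_+=\int(V-M)_+$. We have $\int u\ge I$, $\int z\le2I$ and $\int\mu^{-1}=2$. So $I\le5L+I/2$, that is, $I\le10L$. On the other hand, $|x-g|\le(r+2)|V-M|$ by (\ref{pair}). Hence $\frac14\le\int|x-g|\le2(r+2)I\le20(r+2)L$.

(f) Since $\ell\le\int f\le1$, we have $\rho\ge J/(\varepsilon+2\int f)$. By (a), $|\{V\ge M/2\}|\ge\frac12$. \epf

\noindent{\em Proof of Lemma \ref{levels}.} Let $\Xi$ be the level of an agent drawn from $\rho$. Then $n(s)=\mathbb E\min(\Xi,s)$, and $\Pr(\Xi>\sigma^*)\le f^*\le\Pr(\Xi\ge\sigma^*)$. Note that $s_{\max}\le M$, because $S(V)\le x$ where $V\ge M$. The rectangles of Lemma \ref{basic}(b) thus lie inside the square, and
\[
M^2\,|\{\sigma<s,\ \sigma^*<s'\}|\ge(s-\alpha(s'))_+\,(s'-\alpha(s))_+ .
\]
Replacing $s'$ by $\min(\Xi,s')$ and averaging, we obtain
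\begin{equation}
\alpha(s)\ge(s-\alpha(s'))_+\,(n(s')-\alpha(s))_+ .
\label{lower}
\end{equation}

(a) Take $s'=s$ and use $n(s)\le s$. This gives $\alpha\ge(n-\alpha)_+^2$. Moreover $n(s)>0$ for $s>0$, since $V>0$ almost everywhere.

(b) Taking $s'=b(s/2)$ in (\ref{lower}) gives $\alpha(s)\ge s\,m(s/2)/(2+s)$, and so the lower bound.

For the upper bound let $\sigma<s\le s_0$. Then $V<M/2$, $Mx<s$ and $\alpha(\sigma^*)\le M^2h(V)\le2s$, so $\sigma^*\le b(2s)$. Also $My\le2\sigma^*$. This is clear if $W\le M$, and if $W>M$ it follows from $\ell\,(W-M)\le A(M)(W-M)\le S(W)$. Therefore
\[
\alpha(s)\le M^2\,\mathbb E\,|\{\sigma<s,\ \sigma^*\le\min(\Xi,b(2s))\}|\le2s\,m(2s).
\]
By (a), $m(t)\le t+\sqrt t$, so $2s\,m(2s)\le4s^{3/2}$ for $s\le s_0$. Hence $b(t)\ge\min\{s_0,(t/4)^{2/3}\}$.

(c) If $b(t')>s_0$, take $s=s'=b(t')$ in (\ref{lower}). This gives $t'\ge\frac{s_0}2(m(t')-t')$, so $m(t')\le3t'/s_0$.

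Otherwise put $\beta=b(t)$ and $\lambda=b(t')/\beta\ge1$, so that $\alpha(\beta)=t$ and $\alpha(\lambda\beta)=t'$. If $\lambda\ge4$, part (b) gives
\[
t'\ge\frac{\lambda\beta}3\,m(2\beta)\ge\frac{\lambda t}6 .
\]
So $\lambda\le6t'/t$ in all cases. Since $n$ is concave and $n(0)=0$, we have $m(t')\le\lambda m(t)$. \epf

\section*{Appendix B}

Here we construct a trusting equilibrium for a given $r$.

{\em A smoothed problem.} Fix $\varepsilon,\delta\in(0,1]$, and let $H(z)=\min(1,z_+/\delta)$. Let $\mathcal K$ be the set of triples $(A,F,M)$ in which $M\in[0,1/r]$ and $A,F:[0,1/r]\to[0,1]$ are $1/\delta$-Lipschitz, with $A$ nondecreasing and $F$ nonincreasing. This set is convex, and compact in the uniform norm.

Given a triple, define $S$ and $g$ as before. For $z,\lambda\in[0,1]$ let $T_z(\lambda)$ be the unique $v\in[0,1/r]$ with $S(v)+\lambda(v-M)=z$. It increases with $z$. It is nondecreasing in $\lambda$ if $z<g$, and nonincreasing in $\lambda$ if $z>g$. The continuous function
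\[
X_y(v)=S(v)+A\bigl(T_y(A(v))\bigr)(v-M)
\]
satisfies $X_y(0)\le0$ and $X_y(1/r)\ge1$. For $x<y$ put
\[
V(x,y)=\min\{v:X_y(v)\ge x\},\qquad V(y,x)=T_y\bigl(A(V(x,y))\bigr).
\]
Then (\ref{pair}) holds with $W=V^*$ and $\ell=A(V)$. For $x,y<g$, the pair $(V,W)$ is the least solution of (\ref{system}). Put $f=F(V)$ and $J=\varepsilon+\int ff^*$, and let $\rho$ be the probability density proportional to $(ff^*+J)/(\ell+\ell^*+\varepsilon)$. We map the triple to
\[
\hat A(v)=\int H(v-V)f^*,\qquad\hat F(v)=\int H(V-v)\rho,\qquad\hat M=\int V,
\]
which again belongs to $\mathcal K$.

This map is continuous. Indeed, $X_y$ depends continuously on the triple, and a uniform change of size $\eta$ in $X_y$ leaves the new value of $V(x,y)$ between $V(x-\eta,y)$ and $V(x+\eta,y)$. The monotone function $V(\cdot,y)$ on $(0,y)$ has only countably many jumps. So convergence of triples implies convergence of $V$ almost everywhere, and dominated convergence applies.

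Schauder's theorem gives a fixed point. There $f$ and $\ell$ satisfy (\ref{rates}) with $\chi(p,q)=H(V(p)-V(q))$. Hence $\int(\ell+\ell^*+\varepsilon)\rho=2\int ff^*+\varepsilon=\int(ff^*+J)$. The normalizing constant is thus one, and (\ref{eps}) holds.

{\em Compactness.} On each of the regions $x<y<g$, $x<g<y$ and $g<x<y$, the functions $V$ and $W$ are monotone in each variable. In $x$ this is clear from the definition. Next, $X_y(v)$ is nonincreasing in $y$ for $v<M$ and nondecreasing in $y$ for $v>M$. So $V$ is nondecreasing in $y$ if $x<g$, and nonincreasing if $x>g$. It follows that $W=T_y(A(V))$ is nondecreasing in $y$ on the first and third regions. On the second, suppose that $W$ decreased when $y$ increased. Then $V=T_x(A(W))$ would not increase, so $T_y(A(V))$ would not decrease, a contradiction.

Thus $V$, $\ell$ and $f$ have at most three monotone pieces on each horizontal or vertical line, and they are uniformly bounded. By the Kolmogorov--Riesz theorem they lie in a compact subset of $L^1$ that is independent of $\varepsilon$ and $\delta$.

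{\em The limit $\delta\to0$.} Along a subsequence, $V,\ell,f$ converge almost everywhere and $\chi$ converges weakly-$*$ in $L^\infty$. Then $M$ and $J$ converge, and $\rho\le3/\varepsilon$ converges in $L^1$. The formulas for $f$ and $\ell$ in (\ref{rates}) pass to the limit, as does (\ref{eps}), and the limit satisfies (\ref{optimal}). The approximating functions $A$ converge to $\int_{V<v}f^*$ at every $v$ with $|\{V=v\}|=0$. So $S$ converges uniformly and (\ref{pair}) holds. This is equivalent to (\ref{bellman}).

To check trust, let $x,y<g$. For small $\eta>0$ let $(v,w)$ be the least solution of the limiting system (\ref{system}) at $(x+\eta,y+\eta)$. Then $0<v,w<M$ and
\[
x<S(v)-A(w)(M-v),\qquad y<S(w)-A(v)(M-w).
\]
These inequalities survive if we decrease $v$ and $w$ slightly, to points at which $A$ converges. They then hold for all late approximations, whose costs at $(x,y)$ are therefore at most $v$ and $w$. So $V\le v$ and $W\le w$ in the limit.

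The least solution is monotone along each diagonal line, so it has only countably many jumps there. Letting $\eta\to0$ shows that $(V,W)$ is almost everywhere at most the least solution. The reverse inequality follows from (\ref{pair}), because $\ell\ge A(V)$ and $\ell^*\ge A(W)$. We have obtained a trusting $\varepsilon$-equilibrium.

{\em The limit $\varepsilon\to0$.} The functions $V,\ell,f$ remain in the same compact set, so we can repeat the argument. The only new point is that $\rho$ must not lose mass.

Let $\mu=\max(x,y)$. By Lemma \ref{basic}(a), $\max(V,W)\ge\mu/(r+2)$, and $1/(2(r+2))\le M\le1/r$. Lemma \ref{nocond} then gives $\ell+\ell^*\ge c_r\mu^{5/3}$, with $c_r>0$ independent of $\varepsilon$. Hence $\rho$ converges almost everywhere and is dominated by $3c_r^{-1}\mu^{-5/3}$, which is integrable on the square. The limit is a trusting equilibrium. \epf

\section*{Appendix C}

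Let $r\ge4$ and take any equilibrium. Put $\omega(\delta)=\sup_v|\{v\le V\le v+\delta\}|$ for $\delta\ge0$.

On the set $\{v\le V\le v+\delta\}$ the rate $\ell$ varies by at most $\omega(\delta)$. Fix $y$, and recall that $|V-M|$ and $|W-M|$ are at most $1/r$. By the second equation in (\ref{pair}), $W$ varies by at most $\omega(\delta)/r^2$. So $\ell^*$ varies by at most $\omega(\omega(\delta)/r^2)$. The first equation now bounds the range of $x$, and integrating over $y$ gives
\[
\omega(\delta)\le(r+2)\delta+\frac1r\,\omega\!\left(\frac{\omega(\delta)}{r^2}\right).
\]
Suppose that $\omega(\delta)\le2r\delta+a$ for all $\delta$, which is true for $a=1$. Then
\[
\omega(\delta)\le\Bigl(r+2+\frac4r\Bigr)\delta+\Bigl(\frac1r+\frac2{r^2}\Bigr)a\le2r\delta+\frac a2 .
\]
By iteration, $\omega(\delta)\le2r\delta$. So $A$ is $2r$-Lipschitz, $\ell=A(V)$, and $(V,W)$ solves (\ref{system}) when $x,y<g$. Each equation of (\ref{system}) gives one unknown as a function of the other with Lipschitz constant at most $2M\le\frac12$. The solution is therefore unique, and the equilibrium is trusting. This completes the proof of Theorem \ref{exist}. \epf

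\begin{thebibliography}{12}
\bibitem{GS} D. Gale and L. S. Shapley, Amer. Math. Monthly {\bf 69} (1962) 9.
\bibitem{Knuth} D. E. Knuth, {\em Mariages stables}, Presses de l'Universit\'e de Montr\'eal, 1976.
\bibitem{Pittel} B. Pittel, Ann. Appl. Probab. {\bf 2} (1992) 358.
\bibitem{Omero} M.-J. Om\'ero, M. Dzierzawa, M. Marsili and Y.-C. Zhang, J. Phys. I France {\bf 7} (1997) 1723.
\bibitem{Review} E. M. Fenoaltea, I. B. Baybusinov, J. Zhao, L. Zhou and Y.-C. Zhang, {\em The stable marriage problem: an interdisciplinary review from the physicist's perspective}, arXiv:2103.11458.
\bibitem{LM} A. Lage-Castellanos and R. Mulet, {\em The marriage problem: from the bar of appointments to the agency}, arXiv:physics/0508073.
\bibitem{Cornelius} T. J. Cornelius, {\em A search model of marriage and divorce}, Rev. Econ. Dynamics {\bf 6} (2003) 135.
\bibitem{BIW} K. Burdett, R. Imai and R. Wright, {\em Unstable relationships}, Frontiers of Macroeconomics {\bf 1} (2004).
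\bibitem{BM} C. Bartolucci and I. Monz\'on, {\em Frictions lead to sorting: a partnership model with on-the-match search}, Collegio Carlo Alberto working paper 385, 2014.
\bibitem{LN} S. Lauermann and G. N\"oldeke, {\em Stable marriages and search frictions}, J. Econ. Theory {\bf 151} (2014) 163.
\bibitem{ESS} K. Eriksson, J. Sj\"ostrand and P. Strimling, {\em Optimal stopping in a two-sided secretary problem}, arXiv:math/0411212.
\bibitem{Golomb} S. W. Golomb, Problem 5407, Amer. Math. Monthly {\bf 73} (1966) 674; solutions by D. Marcus and N. J. Fine, {\em ibid.} {\bf 74} (1967) 740.
\end{thebibliography}
\end{document}
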